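\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ma}{\mathcal{M}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\ca}{\mathfrak{a}}
\newcommand{\spa}{\mathfrak{sp}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\bf Jordan Algebras and the Steady-State Covariance of Randomly
Scheduled Kalman Filters with Invertible Dynamics}
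\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unstable linear Gaussian system of dimension $M$ is observed by a network
of sensors, a random subset of which reports at each step. For an i.i.d.\
weakly detectable schedule, the prediction error covariance has a unique
invariant distribution, whose support is known as the closure of a countable
orbit. We find all algebraic and analytic relations that hold on this support,
assuming an invertible system matrix and positive definite noise covariances.
After an explicit fractional-linear change of variables, they all follow from
linear relations, and the linear space so defined is a Jordan algebra. Modulo a
nil ideal, it is a sum of real, complex and quaternionic Hermitian matrix
algebras and spin factors, and all of these occur. Its dimension $d$ is
computable by linear algebra, and it is the least number of parameters in an
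analytic parametrization of the steady-state covariance. For generic systems
and any non-deterministic schedule, $d=M(M+1)/2$. There are also
indecomposable networks with $d=1+2\log_2M$. Finally, if a fixed power budget
is divided finely enough among many nodes, and every subset of nodes can
transmit, then the support is the closure of its relative interior and has
Hausdorff dimension exactly $d$.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

When sensors reach an estimator through a shared random medium, the error
covariance of the Kalman filter becomes a Markov process on the cone of
positive definite matrices. Boundedness of its mean was studied
in~\cite{Sinopoli} and, for general random measurement equations,
in~\cite{Marelli}. Convergence in distribution was established
in~\cite{Bougerol,KSM1,Censi2}. Kar, Sinopoli and Moura~\cite{KSM} proved it
for networks with an arbitrary weakly detectable memoryless protocol. They also
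identified the support of the limit with the closure of the orbit of a Riccati
fixed point. Guided by the single-sensor case~\cite{KSM1} (see
also~\cite{Censi1}), they described this set as highly fractured. Other work on
the distribution concerns rare events~\cite{KM}, bounds on distribution
functions~\cite{Rohr}, and eigenvalue laws in high dimension~\cite{Vakili}.

The orbit description lists points of the support but leaves its geometry open.
It does not tell us which relations hold among the $M(M+1)/2$ entries of the
steady-state covariance, or how many numbers the estimator really has to
propagate. Nor does it tell us whether the Cantor sets seen with one sensor
persist in a large network.

This paper answers these questions when the system matrix is invertible, as it
is for every sampled continuous-time plant. For every weakly detectable
schedule, the invariant distribution lives on a manifold $\Ma$ that is a convex
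open piece of a Jordan algebra in suitable coordinates. It gives no mass to any
proper analytic subset of $\Ma$. When a fixed power budget is spread over
enough nodes, all subsets of which can transmit, the support fills an open part
of $\Ma$.

The difficulty is to show that no curved relations exist. It is classical that
a Jordan algebra, when one is given, is preserved by fractional-linear
maps~\cite{Koecher,Loos,FK}. Jordan algebras also arise in statistics, from
models that are assumed to be linear in both the covariance and its
inverse~\cite{Jensen}. Here no linear structure is assumed. We derive it from
two features of sensor scheduling. A change in the set of reporting sensors
acts through a matrix of square zero, and infinitely precise reports can only
decrease the covariance.

Several tools are borrowed. The symplectic form of the random Riccati equation
is used as in~\cite{Bougerol}. The study of random matrix products through
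their Zariski closure is due to Gol'dsheid and Margulis~\cite{GM}, and
\cite{Goldsheid} gives conditions for that closure to be the whole symplectic
group. Our genericity statement is of the same kind. The idea that a positive
triple of Lagrangian subspaces forces a Hermitian structure comes from the
theory of tight homomorphisms~\cite{BIW}, and we prove directly the version
that we need. We also use Bautin's ideal of Taylor coefficients~\cite{Bautin}
and a covering argument familiar from blenders~\cite{BD}.

Section~\ref{sec:form} sets up the problem and Section~\ref{sec:main} states
the results. Section~\ref{sec:symp} attaches a Lie algebra to the schedule, and
Section~\ref{sec:prop} determines its structure. The theorems are proved in
Section~\ref{sec:proofs}, and Section~\ref{sec:conc} concludes.

\subsection{Notation}

We write $\Sy^M$, $\Sy^M_+$ and $\Sy^M_{++}$ for the symmetric, positive
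semidefinite and positive definite $M\times M$ matrices. The corresponding
orders are $\preceq$ and $\ll$, and $\ran$ denotes the range. Analytic means
real analytic. The Zariski closure of a set is the common zero set of the real
polynomials that vanish on it. On a symplectic space $(V,\omega)$, the group of
linear maps preserving $\omega$ is $\mathrm{Sp}(V)$ and its Lie algebra is
$\spa(V)$. The symbol $\perp$ refers to $\omega$ for subspaces of $V$, and to
the Euclidean product for subspaces of $\R^M$.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

The model is that of~\cite{KSM}. The signal and the $N$ sensors obey
\[
\mathbf x(t+1)=A\mathbf x(t)+\mathbf w(t),\qquad
\mathbf y_n(t)=C_n\mathbf x(t)+\mathbf v_n(t),\quad 1\le n\le N .
\]
Here $\mathbf x(t)\in\R^M$. The initial state and all noise terms are
independent and Gaussian, with noise covariances $Q$ and $R_n\gg0$.

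A \emph{pattern} is a subset $i\subset\{1,\dots,N\}$. Its information matrix is
$S_i=\sum_{n\in i}C_n^TR_n^{-1}C_n$. A \emph{schedule} $\mathcal D$ is a
probability distribution $(\lambda_i)$ on patterns, and $i$ is \emph{active} if
$\lambda_i>0$. The sets $\mathcal I(t)$ of reporting sensors are i.i.d.\ with
law $\mathcal D$ and are known to the estimator. Sensors may be correlated in
any way within one step. The prediction error covariance satisfies
$P(t+1)=f_{\mathcal I(t)}(P(t))$, where $f_i=f_{S_i}$ and
\[
f_S(P)=Q+A(P^{-1}+S)^{-1}A^T,\qquad P\in\Sy^M_{++},\ S\in\Sy^M_+ .
\]
For a word $\mathbf i=(i_1,\dots,i_t)$ we put
$f_{\mathbf i}=f_{i_1}\circ\dots\circ f_{i_t}$.

\medskip\noindent
\textbf{Assumption E.1.} The matrix $A$ is unstable and invertible, and
$Q\gg0$. The schedule is weakly detectable: there is an active pattern, denoted
by $*$, for which $(S_*^{1/2},A)$ is detectable.

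\medskip
Invertibility is the only addition to the hypotheses of~\cite{KSM}. Instability
is used only to quote the next result.

\subsection{The Invariant Distribution}

\begin{proposition}[{\cite[Sections III and VI-A]{KSM}}]\label{prop:ksm}
Under E.1, the process $\{P(t)\}$ has a unique invariant distribution $\mu$. If
$i_1,i_2,\dots$ are i.i.d.\ with law $\mathcal D$, there is a random matrix $u$
with law $\mu$ such that, for each $P$,
$f_{i_1}\circ\dots\circ f_{i_t}(P)\to u$ almost surely.
\end{proposition}

Let $P^*$ be the fixed point of $f_*$. By standard Riccati theory~\cite{KSH} it
attracts every initial condition. The equation $\mu=\sum_i\lambda_i\,\mu\circ
f_i^{-1}$ shows that each active $f_i$ maps $\supp\mu$ into itself. Hence
$P^*\in\supp\mu$. With Proposition~\ref{prop:ksm} this gives the orbit
description of~\cite{KSM}, in which the letters must be active:
\begin{equation}\label{eq:orbit}
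\supp\mu=\operatorname{cl}\{f_{\mathbf i}(P^*):\ \mathbf i\text{ a word of
active patterns}\}\subset\{P\succeq Q\}.
\end{equation}

\subsection{Smoothed Coordinates}

By E.1 the dual Riccati equation
\begin{equation}\label{eq:dual}
W=S_*+A^TW(I+QW)^{-1}A
\end{equation}
has a unique solution $W\succeq0$~\cite{KSH}. It is the information about the
present state that the pattern $*$ supplies if it reports now and at all future
times. Define
\begin{gather*}
\Gamma=\bigl((P^*)^{-1}+W\bigr)^{-1},\qquad
\Phi=\Gamma^{-1/2}(I+QW)^{-1}A\,\Gamma^{1/2},\qquad
D_i=\Gamma^{1/2}(S_i-S_*)\Gamma^{1/2},\\
\zeta(P)=\Gamma^{-1/2}(P^{-1}+W)^{-1}\Gamma^{-1/2}-I .
\end{gather*}
The matrices $D_i$ are symmetric and may be indefinite. As $P$ ranges over
$\Sy^M_{++}$, the matrix $X=(P^{-1}+W)^{-1}$ ranges over the convex set
$\{X\gg0:W^{1/2}XW^{1/2}\ll I\}$. So $\zeta$ is a rational diffeomorphism, with
rational inverse, from $\Sy^M_{++}$ onto a convex open set. It sends $P^*$ to
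$0$.

\begin{definition}[Jordan pair of a schedule]\label{def:pair}
Let $(\J,\J')$ be the smallest pair of linear subspaces of $\Sy^M$ such that
both contain the powers $D_i^j$, for $i$ active and $j\ge1$, and such that
\begin{equation}\label{eq:pair}
\Phi Z\Phi^T\in\J,\quad ZYZ\in\J,\quad \Phi^TY\Phi\in\J',\quad YZY\in\J'
\qquad\text{for all }Z\in\J,\ Y\in\J'.
\end{equation}
Put $d=\dim\J$ and $\Ma=\{P\in\Sy^M_{++}:\zeta(P)\in\J\}$.
\end{definition}

Thus $\Ma$ is a connected analytic manifold of dimension $d$. To compute the
pair, apply the operations~\eqref{eq:pair} and their polarizations to bases of
the current subspaces. The process stops after at most $M(M+1)$ enlargements.

\section{Main Results: Geometry of the Invariant Distribution}\label{sec:main}

We begin with the polynomial relations that hold in steady state.

\begin{theorem}\label{th:hull}
Let E.1 hold.
\begin{itemize}
\item[(i)] The Zariski closure of $\zeta(\supp\mu)$ is the linear space $\J$.
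Equivalently, $\Ma$ is the set of positive definite matrices that satisfy every
polynomial equation valid on $\supp\mu$.
\item[(ii)] We have $f_S(\Ma)\subset\Ma$ for every $S\succeq0$ in the affine
span of the active $S_i$. The manifold $\Ma$ depends only on $A$, $Q$ and this
affine span.
\item[(iii)] Choose $Y_0$ of maximal rank in $\J'\cap\Sy^M_+$. Then $\J$ is a
Jordan algebra with product $\frac12(ZY_0Z'+Z'Y_0Z)$. The map
$Z\mapsto Y_0^{1/2}ZY_0^{1/2}$ is a homomorphism onto a direct sum of algebras
of four types: real symmetric matrices, complex Hermitian matrices,
quaternionic Hermitian matrices, and spin factors. Every element of its kernel
has cube zero in $\J$, and the kernel is trivial if $Y_0\gg0$.
\end{itemize}
\end{theorem}

No further analytic relation holds, even with small positive probability.

\begin{theorem}\label{th:analytic}
Let E.1 hold.
\begin{itemize}
\item[(i)] If $\varphi$ is analytic and not identically zero on a connected
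open subset of $\Ma$, then $\mu\{\varphi=0\}=0$.
\item[(ii)] If $d'<d$, the image of any analytic map from an open subset of
$\R^{d'}$ into $\Sy^M$ has $\mu$-measure zero.
\end{itemize}
\end{theorem}

We next let the network grow under a power budget. A \emph{splitting} replaces
each sensor $n$ by finitely many nodes. These have the same matrix $C_n$ and
independent noises with covariances $R_n/\theta_{n,1},R_n/\theta_{n,2},\dots$,
where the \emph{shares} $\theta_{n,j}>0$ satisfy $\sum_j\theta_{n,j}=1$. The
total information is unchanged.

\begin{theorem}\label{th:solid}
Consider a network that satisfies E.1 with all patterns active, and let $\Ma$
and $d$ be as above. There is $\theta_0>0$ with the following property. Take
any splitting whose shares are at most $\theta_0$, and any schedule under which
every subset of nodes is active. Then the support of the invariant distribution
is the closure of a nonempty relatively open subset of $\Ma$. In particular,
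its Hausdorff dimension is $d$.
\end{theorem}

The last result shows which algebras occur.

\begin{theorem}\label{th:which}
\begin{itemize}
\item[(i)] Fix the dimensions of the state and the sensors, and a set of at
least two active patterns. There is a nonzero polynomial in the entries of
$A,Q,C_n,R_n$ such that $\Ma=\Sy^M_{++}$ whenever E.1 holds and this polynomial
does not vanish.
\item[(ii)] Let $\mathcal A\subset\Sy^M$ be any linear space that contains $I$
and is closed under squaring. There is a network satisfying E.1, with all
patterns active, for which $\J=\mathcal A$ and $\Ma=\mathcal A\cap\Sy^M_{++}$.
\end{itemize}
\end{theorem}

\noindent\textbf{Discussion.}
A filter started on $\Ma$, for instance at $P^*$, can propagate its covariance
exactly by a rational recursion in $d$ numbers. By
Theorem~\ref{th:analytic}(ii), it cannot do with fewer in steady state if the
covariance is to be an analytic function of the stored numbers. For generic
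systems, any randomness in the schedule therefore rules out exact compression
of this kind. In particular, it rules out every fixed sparsity pattern for $P$
or $P^{-1}$.

Theorem~\ref{th:analytic}(i) also shows that an analytic performance measure is
either constant on $\Ma$ or has a continuous distribution function. If some
active $D_i$ is nonzero, then $\tr P$ increases strictly along the curve
$\zeta^{-1}(sD_i^2)\subset\Ma$ for small $s$. So the steady-state mean squared
error then has no atoms.

Theorem~\ref{th:solid} covers independent access with arbitrary probabilities
in $(0,1)$. It shows that the Cantor-set picture does not carry over to finely
split networks. By Theorem~\ref{th:which}(i), for generic $A,Q,C_n,R_n$ the
support of such a network has interior points in $\Sy^M$.

\medskip\noindent\textbf{Example: a spin factor.}
Let $M=16^l$. There are symmetric matrices $B_1,\dots,B_{8l}$ that square to
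$I$, anticommute, and generate all real $M\times M$ matrices as an associative
algebra~\cite[Chapter I]{LM}. The space
$\mathcal A=\spn\{I,B_1,\dots,B_{8l}\}$ is closed under squaring. In the
network that we construct for Theorem~\ref{th:which}(ii), the information
matrices span $\mathcal A$. Only scalars commute with all of them, so the
network does not decompose into subsystems. Even so, its steady-state
covariance has only $d=1+2\log_2M$ degrees of freedom.

\medskip\noindent\textbf{Example: invertibility is needed.}
Adjoin to any system the decoupled block $x_1(t+1)=w_1(t)$,
$x_2(t+1)=x_1(t)+w_2(t)$, with an intermittent sensor on $x_1$ and independent
unit noises. The prediction variance of $x_2$ takes exactly the values $2$ and
$3/2$. Hence no connected manifold carrying $\mu$ can have the property in
Theorem~\ref{th:analytic}(i).

\section{Symplectic Formulation}\label{sec:symp}

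From now on E.1 is in force, and $i$ ranges over active patterns.

\begin{lemma}\label{lem:normal}
The matrix $\Phi$ is invertible and $\Phi\Phi^T\ll I$. Let $S\succeq0$,
$D=\Gamma^{1/2}(S-S_*)\Gamma^{1/2}$ and $Z=\zeta(P)$. Then $(I+Z)^{-1}+D\gg0$
and
\begin{equation}\label{eq:F}
\zeta(f_S(P))=F_D(Z):=\Phi\Bigl[\bigl((I+Z)^{-1}+D\bigr)^{-1}-I\Bigr]\Phi^T .
\end{equation}
\end{lemma}

\begin{proof}
Put $Q_0=(Q^{-1}+W)^{-1}$ and $\Phi_0=(I+QW)^{-1}A$. Consider a Gaussian pair
$(x,x')$ whose precision form is
\[
x^T(P^{-1}+S)x+(x'-Ax)^TQ^{-1}(x'-Ax)+x'^TWx' .
\]
Integrating out $x$ shows that $x'$ has covariance $(f_S(P)^{-1}+W)^{-1}$.
Completing the square in $x'$ and using~\eqref{eq:dual} turns the form into
\[
x^T(P^{-1}+W+S-S_*)x+(x'-\Phi_0x)^TQ_0^{-1}(x'-\Phi_0x).
\]
The first matrix is positive definite because $W\succeq S_*$. Therefore
\[
(f_S(P)^{-1}+W)^{-1}=Q_0+\Phi_0(P^{-1}+W+S-S_*)^{-1}\Phi_0^T .
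\]
For $P=P^*$ and $S=S_*$ this reads $\Gamma=Q_0+\Phi_0\Gamma\Phi_0^T$, which
gives $\Phi\Phi^T\ll I$. Subtracting the two identities gives~\eqref{eq:F}.
Finally, $\Phi$ is invertible because $A$ is.
\end{proof}

Let $V=\R^M\oplus\R^M$ with $\omega((x,p),(x',p'))=x^Tp'-p^Tx'$. A symmetric
matrix $Z$ corresponds to the Lagrangian subspace $L_Z=\{(Zp,p):p\in\R^M\}$.
Define
\[
g=\begin{pmatrix}\Phi&0\\0&\Phi^{-T}\end{pmatrix},\qquad
E(D)=\begin{pmatrix}-D&-D\\D&D\end{pmatrix},\qquad
\sigma=\begin{pmatrix}-I&0\\0&I\end{pmatrix}.
\]
Then $g\in\mathrm{Sp}(V)$, $\sigma\in\spa(V)$, and $E(D)\in\spa(V)$ for
symmetric $D$. Direct multiplication gives
\begin{equation}\label{eq:E}
E(D)E(D')=0,\qquad E(D)\,\sigma\,E(D')=2E(DD'),\qquad
g\,(I+E(D))\,L_Z=L_{F_D(Z)},
\end{equation}
the last whenever $F_D(Z)$ is defined.

\begin{definition}[Lie algebra of a schedule]
Let $\h\subset\spa(V)$ be the Lie algebra generated by the matrices
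$g^kE(D_i)g^{-k}$, $k\in\mathbb Z$. Let $H$ be the connected Lie subgroup of
$\mathrm{Sp}(V)$ with Lie algebra $\h$.
\end{definition}

Let $h$ be the matrix that acts as $\log|z|$ on the generalized eigenspace of
$g$ for each eigenvalue $z$. It is real, diagonalizable, and lies in $\spa(V)$.
Since $\|\Phi\|<1$, it is invertible and $\sgn h=\sigma$. Both $h$ and $\sigma$
are polynomials in $g$. In the same way $\ad h$ is a polynomial in $\Ad g$, so
$[h,\h]\subset\h$.

Our aim is to prove $[\sigma,\h]\subset\h$. This is not a formal consequence,
because the eigenvalues of $\Ad g$ on the diagonal and off-diagonal blocks may
coincide. The additional input is positivity of the $g$-invariant quadratic
form
\[
q(v)=\omega(\sigma v,v),\qquad\text{that is,}\quad q(x,p)=-2x^Tp .
\]
First, $q$ is positive definite on $\ran E(D)=\{(-r,r):r\in\ran D\}$. The next
lemma supplies a second positivity property. Put
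\[
\mathcal C=\sum_{i}\sum_{k\in\mathbb Z}\Phi^k\ran D_i,\qquad
\mathcal O=\sum_{i}\sum_{k\in\mathbb Z}(\Phi^T)^k\ran D_i,\qquad
V_c=\mathcal C\oplus\mathcal O .
\]
The span of the ranges of the generators of $\h$ is invariant under $g$, hence
under $\sigma$, and so it equals $V_c$. Thus every element of $\h$ has range in
$V_c$ and vanishes on $V_c^\perp=\mathcal O^\perp\oplus\mathcal C^\perp$.

\begin{lemma}\label{lem:pin}
There is $\gamma\in H$ with $\gamma L_0=L_Z$, where $Z\preceq0$ and
$\ran Z=\mathcal C$.
\end{lemma}

\begin{proof}
Choose a word $(i_1,\dots,i_K)$ that contains a run of $M$ copies of each
active pattern. By the Cayley--Hamilton theorem and the invertibility of
$\Phi$, we have $\sum_{k=1}^K\Phi^k\ran D_{i_k}=\mathcal C$. Consider
\[
Z(s)=F_{sD_{i_1}}\circ\dots\circ F_{sD_{i_K}}(0),\qquad s\to\infty .
\]
Write a symmetric $D$ as $B\hat DB^T$, with $B$ of full column rank and
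$\hat D$ invertible. Locally uniformly in $X\gg0$,
\[
(X^{-1}+sD)^{-1}=X-XB\bigl(s^{-1}\hat D^{-1}+B^TXB\bigr)^{-1}B^TX
\ \longrightarrow\ X-XB(B^TXB)^{-1}B^TX .
\]
Whatever the signature of $D$, the limit is the conditional covariance of a
Gaussian vector $\xi$ with covariance $X$, given $D\xi$. After the time update
in~\eqref{eq:F}, the limiting value of $I+Z$ is at least $I-\Phi\Phi^T\gg0$, so
the argument can be repeated.

Let $\xi_t$ be the stationary Gauss--Markov process with transition matrix
$\Phi$ and covariance $I$. We conclude that $Z(s)$ is defined for large $s$ and
\[
Z(s)\longrightarrow-\operatorname{Cov}\bigl(\mathbb E[\xi_0\mid
D_{i_1}\xi_{-1},\dots,D_{i_K}\xi_{-K}]\bigr).
\]
The cross-covariance of $\xi_0$ and $D_{i_k}\xi_{-k}$ is $\Phi^kD_{i_k}$. So
the limit is negative semidefinite with range $\mathcal C$.

By~\eqref{eq:E} and $gL_0=L_0$, we have $L_{Z(s)}=\gamma L_0$ with
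$\gamma=\prod_{k=1}^Kg^k(I+sE(D_{i_k}))g^{-k}\in H$. This element fixes
$0\oplus\mathcal C^\perp$ pointwise, so $Z(s)$ vanishes on $\mathcal C^\perp$.
For large $s$ it is negative definite on $\mathcal C$.
\end{proof}

\section{Properties of $\h$}\label{sec:prop}

\subsection{Facts about General Lie Algebras}

In this subsection $\h$ is a general Lie algebra of real matrices acting on a
space $V$, and $H$ is its connected group. We use the following standard facts.
See~\cite[Chapter III]{Jacobson} for F.1 and~\cite[Chapters I, VI, VII]{Knapp}
for the others, in which $\h$ is assumed semisimple.

\begin{itemize}
\item[\textbf{F.1)}] If $V$ is completely reducible, then $\h$ and each of its
ideals is the direct sum of a semisimple algebra and a center that consists of
semisimple matrices.
\item[\textbf{F.2)}] Every derivation of $\h$ is inner. If $b\in\h$ and $\ad b$
is diagonalizable over $\R$, then so is $b$, and $b$ lies in a Cartan subspace
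$\ca$. Under $\ca$, the space $V$ splits into weight spaces $V_\chi$, and $\h$
splits into the centralizer of $\ca$ and root spaces $\h_\alpha$. The roots
form a possibly non-reduced root system spanning $\ca^*$. Its irreducible
components correspond to the noncompact simple ideals.
\item[\textbf{F.3)}] Each nonzero $X\in\h_\alpha$ belongs to an
$\mathfrak{sl}_2$-triple $(X,\alpha^\vee,X')$, where $\alpha^\vee\in\ca$ is the
coroot and $X'\in\h_{-\alpha}$. Hence $\chi(\alpha^\vee)$ is an integer for
each weight $\chi$. The progression with step $\alpha$ from $\chi$ to
$s_\alpha\chi=\chi-\chi(\alpha^\vee)\alpha$ consists of weights. The reflection
$s_\alpha$ permutes the weights of any subspace invariant under $\ca$ and
$\h_{\pm\alpha}$.
\item[\textbf{F.4)}] Given a positive system, let $U^\pm$ be the exponentials
of $\bigoplus_{\alpha>0}\h_{\pm\alpha}$. The exponential is a diffeomorphism
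onto these subgroups. If $Z_H(\ca)$ is the centralizer of $\ca$, then
$U^-Z_H(\ca)U^+$ is open and dense in $H$.
\end{itemize}

The following criterion is the main step of the paper.

\begin{proposition}\label{prop:sign}
Let $(V,\omega)$ be a real symplectic space and $\h\subset\spa(V)$ a
subalgebra. Let $h\in\spa(V)$ be diagonalizable with nonzero real eigenvalues,
with $[h,\h]\subset\h$. Put $\sigma=\sgn h$, let $L^\pm$ be the
$\pm1$ eigenspaces of $\sigma$, and let $q(v)=\omega(\sigma v,v)$. Assume:
\begin{itemize}
\item[(a)] $\h$ has generators $e$ with $e^2=0$, whose ranges span $V$, and $q$
is positive definite on each $\ran e$;
\item[(b)] $q$ is positive definite on $\gamma L^+$ for some $\gamma\in H$.
\end{itemize}
Then $\h$ is semisimple and contains both $h$ and $\sigma$.
\end{proposition}

\begin{proof}
The subspaces $L^\pm$ are Lagrangian, and $\omega(\sigma\cdot,\cdot)$ is the
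symmetric bilinear form of $q$.

\emph{Step 1: $\h$ is semisimple and contains $h$.}
Let $V'$ be an isotropic subspace invariant under $\h$ and $h$. It is
$\sigma$-invariant, so $q$ vanishes on it. For a generator $e$ we get
$eV'\subset V'\cap\ran e=0$. Thus $V'\subset\ker e=(\ran e)^\perp$ for all
generators, and $V'=0$ by~(a).

It follows that any subspace $V''$ invariant under $\h+\R h$ meets
$V''^\perp$ trivially, so it has an invariant complement. Hence F.1 applies to
$\h+\R h$ and its ideal $\h$. Let $z$ be central in $\h$. For $j\ge0$, the
functional $X\mapsto\tr(z^jX)$ vanishes on brackets and on the nilpotent
generators, hence on $\h$. Taking $X=z$ shows that $z$ is nilpotent. It is also
semisimple, so $z=0$.

By F.2 we can write $h=h'+h''$, where $h'\in\h$ is diagonalizable over $\R$ and
$h''$ commutes with $\h$. Then $h$, $h'$ and $h''$ commute, and $h''$ is
diagonalizable over $\R$. An eigenspace of $h''$ for a nonzero eigenvalue would
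be isotropic and invariant under $\h$ and $h$. So $h''=0$.

\emph{Step 2: sign changes under simple reflections.}
Choose a Cartan subspace $\ca\ni h$ and a positive system with $\alpha(h)\ge0$
for all positive roots. Every weight has $\chi(h)\ne0$, and in particular $0$
is not a weight. We claim that for a simple root $\alpha$ and a weight $\chi$,
\begin{equation}\label{eq:claim}
\chi(h)>0>(s_\alpha\chi)(h)\quad\Longrightarrow\quad\chi\in\R\alpha .
\end{equation}

The group $Z_H(\ca)U^+$ preserves $L^+$, and $U^-$ preserves $L^-$. By (b) and
F.4, the open set
\[
\mathcal U=\{\gamma\in U^-:\ q\text{ is positive definite on }\gamma L^+\}
\]
is nonempty. It is invariant under conjugation by $\exp\ca$, which preserves
$q$ and $L^+$. Let $b\in\ca$ satisfy $\alpha(b)=0$ and $\alpha'(b)=1$ for the
other simple roots. As $t\to\infty$, conjugation by $\exp(tb)$ converges on
$U^-$ to a map onto $U^-_\alpha=\exp(\h_{-\alpha}\oplus\h_{-2\alpha})$. In
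exponential coordinates this map is a linear projection, so it is open. Hence
$q\ge0$ on $\gamma L^+$ for all $\gamma$ in a nonempty open subset of
$U_\alpha^-$.

Suppose that $\chi\notin\R\alpha$. Let $V'$ be the sum of the weight spaces
with weights in $\chi+\R\alpha$. It is invariant under $\ca$, $\sigma$,
$\h_{\pm\alpha}$ and $\h_{\pm2\alpha}$. It is isotropic, because $\omega$ pairs
only opposite weights. So $q$ vanishes on $V'$.

Take $\gamma$ in the open set above and $v\in L^+\cap V'$. Then
$q(\gamma v)=0$, and semidefiniteness gives
$\omega(\sigma\gamma v,\gamma L^+)=0$. Since $\gamma L^+$ is Lagrangian,
$\sigma\gamma v\in\gamma L^+$. Therefore
\[
\gamma v-\sigma\gamma v\in\gamma L^+\cap L^-=\gamma(L^+\cap L^-)=0,
\]
so $\gamma v\in L^+\cap V'$. The stabilizer of $L^+\cap V'$ in the connected
group $U_\alpha^-$ thus has interior points, and is the whole group. So
$L^+\cap V'$ is invariant under $\h_{-\alpha}$, as well as under $\h_\alpha$
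and $\ca$. By F.3, $s_\alpha$ permutes its weights. This
proves~\eqref{eq:claim}.

\emph{Step 3: in~\eqref{eq:claim}, necessarily $\chi=\alpha/2$.}
Write $\chi=c\alpha$. Then $2c=\chi(\alpha^\vee)$ is a positive integer, and
$\chi,\chi-\alpha,\dots,-\chi$ are weights. As $0$ is not a weight, $2c$ is odd
and $\alpha/2$ is a weight.

Let $\h'$ be the simple ideal that contains $\h_\alpha$, with connected group
$H'$ and highest root $\delta$. Some generator $e$ has a nonzero component in
$\h'$. The span of $\Ad(H')e$ is $\h'$-invariant and contains
$[\h',e]\ne0$, so it contains $\h'$. Hence some conjugate $e'$ of $e$ has a
nonzero component $X\in\h_\delta$. If $b\in\ca\cap\h'$ is positive on the
simple roots of $\h'$, then
\[
\exp(-t\delta(b))\,\Ad(\exp tb)\,e'\longrightarrow X\qquad(t\to\infty).
\]
Thus $X^2=0$. Every irreducible summand of $V$ under the
$\mathfrak{sl}_2$-triple of $X$ then has dimension at most two. So
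$|\chi'(\delta^\vee)|\le1$ for every weight $\chi'$.

The root system of $\h'$ is irreducible, so some Weyl group element $w$ has
$(w\alpha)(\delta^\vee)\ne0$. Since $w\alpha/2$ is a weight,
$(w\alpha/2)(\delta^\vee)$ is a nonzero integer. It follows that
$1\ge|(w\chi)(\delta^\vee)|\ge2c$, and $c=1/2$.

\emph{Step 4: $\sigma\in\ca$.}
Let $\Theta$ be the set of simple roots $\alpha$ for which $s_\alpha$ changes
the sign of $\chi(h)$ for some weight $\chi$. For $\alpha\in\Theta$, Step 3
shows that $\alpha/2$ is a weight and is positive on $h$. The Weyl orbit of any
weight sums to zero, so it takes both signs on $h$. Some simple reflection
therefore changes a sign on this orbit. By Step 3, every weight is Weyl
conjugate to $\alpha/2$ for some $\alpha\in\Theta$. In particular, every weight
is half of a root.

Let $\alpha\in\Theta$ and let $\beta/2$ be a weight. By F.3, the Cartan
integers $\beta(\alpha^\vee)$ and $\alpha(\beta^\vee)$ are both even. Their
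product is at most $4$, so either both vanish or $\beta=\pm\alpha$. Thus
$s_\alpha$ fixes every weight other than $\pm\alpha/2$.

Define $\kappa\in\ca$ by $\alpha(\kappa)=2$ for $\alpha\in\Theta$ and
$\alpha(\kappa)=0$ for the other simple roots. The identity
\[
\chi(\kappa)=\sgn\chi(h)
\]
holds for $\chi=\alpha/2$ with $\alpha\in\Theta$. A simple reflection outside
$\Theta$ changes neither side. A simple reflection in $\Theta$ either fixes
$\chi$ or negates it. So the identity holds for all weights, which means that
$\kappa=\sigma$.
\end{proof}

\subsection{The Lie Algebra of a Schedule}

We return to the objects of Section~\ref{sec:symp}. The form $\omega$ may be
degenerate on $V_c$, so Proposition~\ref{prop:sign} has to be applied on a
quotient.

\begin{lemma}\label{lem:graded}
We have $[\sigma,\h]\subset\h$, and $E(D_i^j)\in\h$ for all $j\ge1$.
\end{lemma}

\begin{proof}
If all $D_i$ vanish there is nothing to prove. Otherwise let
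\[
V_0=V_c\cap V_c^\perp=(\mathcal C\cap\mathcal O^\perp)\oplus
(\mathcal O\cap\mathcal C^\perp),\qquad\bar V=V_c/V_0 .
\]
The space $\bar V$ is symplectic, and $\h$, $H$, $h$, $\sigma$ and $q$ descend
to it. We mark their images with a bar.

For a generator $e$, \eqref{eq:E} gives $e\sigma(\ran e)=\ran e$. Hence
$eV_c=\ran e$, and $\ran\bar e$ is the image of $\ran e$. This gives hypothesis
(a) of Proposition~\ref{prop:sign} on $\bar V$. Next, $\bar L^+$ is the image
of $L_0\cap V_c$. For $\gamma$ as in Lemma~\ref{lem:pin},
\[
\gamma(L_0\cap V_c)=L_Z\cap V_c=\{(Zp,p):p\in\mathcal O\}.
\]
On this space $q=-2p^TZp$ is positive unless $p\in\mathcal C^\perp$, in which
case $(Zp,p)\in V_0$. This gives (b). So $\bar\h$ is semisimple and contains
$\bar h$ and $\bar\sigma$.

We now lift this conclusion. Identify $\spa(V)$ with the symmetric square
$\Sym^2V$, by letting the product $vv'$ act as
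$x\mapsto\omega(v,x)v'+\omega(v',x)v$. Then $[X,vv']=(Xv)v'+v(Xv')$, and
$\h\subset\Sym^2V_c$.

Since $\ad h$ is diagonalizable on $\h$, the element $\bar h$ has a lift
$h_1\in\h$ that commutes with $h$. The matrix $h_0=h-h_1$ normalizes $\h$ and
maps $V_c$ into $V_0$. On $V_0$ it equals $h$, so there it is invertible and
diagonalizable. Hence $V_c=V_1\oplus V_0$, where $V_1=V_c\cap\ker h_0$ is
invariant under $h$ and $\sigma$. Accordingly,
\[
\Sym^2V_c=\Sym^2V_1\ \oplus\ V_1V_0\ \oplus\ \Sym^2V_0 .
\]
The first summand is a subalgebra that maps isomorphically onto
$\spa(\bar V)$. The last is central. The operator $\ad h_0$ is diagonalizable,
preserves each summand, vanishes on the first, and is invertible on the second.

The kernel of $\ad h_0$ in $\h$ therefore lies in
$\Sym^2V_1\oplus\Sym^2V_0$ and maps onto $\bar\h$. Its derived algebra
$\mathfrak s$ lies in $\Sym^2V_1$ and maps isomorphically onto
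$[\bar\h,\bar\h]=\bar\h$. Let $\kappa\in\mathfrak s$ be the lift of
$\bar\sigma$. It equals $\sigma$ on $V_1$ and vanishes on $V_0$. So
$(\ad\kappa)^2$ is the identity on $V_1V_0$ and zero on $\Sym^2V_0$. It follows
that
\[
\h=\mathfrak s\oplus\mathfrak m\oplus\mathfrak z,\qquad
\mathfrak m=\h\cap V_1V_0,\quad\mathfrak z=\h\cap\Sym^2V_0 .
\]
On $\mathfrak s$ we have $\ad\sigma=\ad\kappa$. On $V_1V_0$ we have
$\ad\sigma=\ad\kappa+\sgn(\ad h_0)$, and the last term is a polynomial in
$\ad h_0$. Thus $\ad\sigma$ preserves $\mathfrak s\oplus\mathfrak m$. As
$\mathfrak z$ is central, $\ad\sigma$ preserves $[\h,\h]$.

It remains to show that $[\h,\h]=\h$. The matrix $\kappa-\sigma$ maps $V_c$
into $V_0$. Each $E(D_i^j)$ has range in $V_c$ and vanishes on $V_0$. So
\eqref{eq:E} gives
\[
\bigl[E(D_i),[E(D_i^j),\kappa]\bigr]
=-E(D_i)\sigma E(D_i^j)-E(D_i^j)\sigma E(D_i)=-4E(D_i^{j+1}).
\]
By induction, $E(D_i^j)\in[\h,\h]$ for all $j\ge2$. A symmetric matrix is a
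linear combination of its powers of order at least two, so also
$E(D_i)\in[\h,\h]$. Since $[\h,\h]$ is invariant under $\Ad g^{\pm1}$, it
contains all the generators.
\end{proof}

Write
\[
T^+(Z)=\begin{pmatrix}0&Z\\0&0\end{pmatrix},\qquad
T^0(B)=\begin{pmatrix}B&0\\0&-B^T\end{pmatrix},\qquad
T^-(Y)=\begin{pmatrix}0&0\\Y&0\end{pmatrix}.
\]

\begin{lemma}\label{lem:tkk}
$\h=T^+(\J)\oplus T^0(\spn\J\J')\oplus T^-(\J')$.
\end{lemma}

\begin{proof}
The three block types are the eigenspaces of $\ad\sigma$. By
Lemma~\ref{lem:graded}, $\h$ contains the three blocks of each of its elements.
We have
\begin{gather*}
E(D)=-T^+(D)-T^0(D)+T^-(D),\qquad [T^+(Z),T^-(Y)]=T^0(ZY),\\
[T^0(B),T^+(Z)]=T^+(BZ+ZB^T),\qquad [T^0(B),T^-(Y)]=-T^-(B^TY+YB),\\
gT^+(Z)g^{-1}=T^+(\Phi Z\Phi^T),\qquad g^{-1}T^-(Y)g=T^-(\Phi^TY\Phi).
\end{gather*}
So the spaces $\{Z:T^+(Z)\in\h\}$ and $\{Y:T^-(Y)\in\h\}$ contain all $D_i^j$
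and satisfy~\eqref{eq:pair}. By minimality, $\h$ contains the right side of the
lemma.

Conversely, the same formulas, the polarized form of~\eqref{eq:pair} and the
Jacobi identity show that the right side is a Lie algebra. Since $\Phi$ is
invertible, $\Phi\J\Phi^T=\J$ and $\Phi^T\J'\Phi=\J'$. So this algebra is
invariant under $\Ad g^{\pm1}$. It contains $E(D_i)$, because $D_i$ is a
combination of the matrices $D_i^j\in\J\J'$ with $j\ge2$. Hence it contains
$\h$.
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:hull}}

\begin{lemma}\label{lem:stab}
Let $\mathcal Y$ be a Zariski closed set of Lagrangian subspaces of $V$. Then
$\{\gamma\in\mathrm{Sp}(V):\gamma\mathcal Y\subset\mathcal Y\}$ is a closed
subgroup. If it contains $I+e$, where $e\in\spa(V)$ and $e^2=0$, then its Lie
algebra contains $e$.
\end{lemma}

\begin{proof}
If $\gamma\mathcal Y\subset\mathcal Y$, the decreasing chain of Zariski closed
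sets $\gamma^k\mathcal Y$ stabilizes, so $\gamma\mathcal Y=\mathcal Y$. The set
in question is thus the stabilizer of $\mathcal Y$. For $L\in\mathcal Y$, the
condition $(I+se)L\in\mathcal Y$ is polynomial in $s$. It holds for integer
$s$, and hence for all real $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hull}]
We first prove the invariance in (ii). Let $P\in\Ma$, let $S$ be as in (ii),
and define $D$ and $Z$ as in Lemma~\ref{lem:normal}. Then $D$ is a linear
combination of the $D_i$, so $E(D)\in\h$. The curve
$Z(s)=((I+Z)^{-1}+sD)^{-1}-I$ is defined for $0\le s\le1$, because the inverted
matrix is positive definite at both ends. It solves
\[
\dot Z=-D-(DZ+ZD)-ZDZ .
\]
By Lemma~\ref{lem:tkk}, $D\in\J\cap\J'$ and $T^0(D)\in\h$. So each term on the
right lies in $\J$ when $Z$ does. By uniqueness of solutions, $Z(1)\in\J$, and
$F_D(Z)=\Phi Z(1)\Phi^T\in\J$.

For (i), this invariance and~\eqref{eq:orbit} give $\zeta(\supp\mu)\subset\J$.
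Let $\mathcal Y$ be the Zariski closure of $\{L_Z:Z\in\zeta(\supp\mu)\}$.
By~\eqref{eq:E}, each $g(I+E(D_i))$ maps $\mathcal Y$ into itself. Since
$D_*=0$, Lemma~\ref{lem:stab} shows that the stabilizer of $\mathcal Y$
contains $g$ and all $I+E(D_i)$. Its Lie algebra then contains $\h$. As
$L_0\in\mathcal Y$, we get
\[
L_Z=\exp(T^+(Z))L_0\in\mathcal Y\qquad\text{for every }Z\in\J .
\]
The subspaces $L_Z$, $Z\in\Sy^M$, form a Zariski open chart. So every
polynomial that vanishes on $\zeta(\supp\mu)$ vanishes on $\J$. The second form
of (i) follows by clearing the denominators of $\zeta$ and $\zeta^{-1}$.

Now take a second weakly detectable schedule, possibly for other sensors, with
the same $A$, $Q$ and affine span. Let $\mu'$ and $\Ma'$ belong to it. Its
iterates from $P^*$ stay in the closed set $\Ma\cap\{P\succeq Q\}$, so
$\supp\mu'\subset\Ma$. By (i), $\Ma'\subset\Ma$, and equality follows by
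symmetry.

For (iii), the polarized form of~\eqref{eq:pair} shows that $\J$ is closed
under the stated product. This product symmetrizes the associative product
$ZY_0Z'$, so it is a Jordan product. The stated map is a homomorphism onto a
Jordan algebra of real symmetric matrices. Such an algebra is formally real and
embeds in an associative algebra. By the Jordan--von Neumann--Wigner
classification and Albert's theorem~\cite{FK}, it is a direct sum of the four
listed types. If $Y_0^{1/2}ZY_0^{1/2}=0$, then the cube $ZY_0ZY_0Z$ vanishes.
\end{proof}

\subsection{Proof of Theorem~\ref{th:analytic}}

We may assume $d\ge1$. We first pass from polynomials to analytic functions at
the fixed point.

\begin{lemma}\label{lem:germ}
An analytic function $\psi$ near $0\in\J$ that vanishes on $\zeta(\supp\mu)$
near $0$ has zero Taylor series at $0$.
\end{lemma}

\begin{proof}
The map $\Lambda Z=\Phi Z\Phi^T$ is an invertible linear contraction of $\J$.
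It represents $f_*$, so it maps $\zeta(\supp\mu)$ into itself. Split $\J$
according to the moduli of the eigenvalues of $\Lambda$, and choose adapted
linear coordinates. Each coordinate then has a modulus in $(0,1)$. Define the
modulus of a monomial as the product of the moduli of its factors. Only
finitely many monomials have modulus above a given positive number.

Suppose that the Taylor series is nonzero. Let $\rho$ be the largest modulus in
it, and let $\pi\ne0$ be the polynomial formed by the terms of modulus $\rho$.
By Taylor's formula, there is $\rho'<\rho$ such that for each fixed $Z$,
\[
\psi(\Lambda^kZ)=\pi(\Lambda^kZ)+O(\rho'^k)\qquad(k\to\infty).
\]
For $Z\in\zeta(\supp\mu)$, the left side vanishes for large $k$. The sequence
$\pi(\Lambda^kZ)$, $k\ge0$, is a linear combination of sequences $k^jz^k$ with
$|z|=\rho$. Such a combination is $O(\rho'^k)$ only if it vanishes identically.
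Hence $\pi(Z)=0$ on $\zeta(\supp\mu)$, contrary to Theorem~\ref{th:hull}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:analytic}]
Let $\Sigma=\{\varphi=0\}$ and suppose that $\mu(\Sigma)>0$. In
Proposition~\ref{prop:ksm}, put $\mathbf i_t=(i_1,\dots,i_t)$. Then $u$ is the
image under $f_{\mathbf i_t}$ of a matrix that has law $\mu$ and is independent
of $\mathbf i_t$. By L\'evy's zero-one law,
$\mu(f_{\mathbf i_t}^{-1}\Sigma)\to\mathbf 1_\Sigma(u)$ almost surely. So we
can fix one realization with
\begin{equation}\label{eq:levy}
f_{\mathbf i_t}(P^*)\to u\in\Sigma,\qquad
\mu(f_{\mathbf i_t}^{-1}\Sigma)\to1 .
\end{equation}

Conditioning on the initial state shows that each composition has the form
\[
f_{\mathbf i_t}(P)=\hat Q_t+\hat A_t(P^{-1}+\hat S_t)^{-1}\hat A_t^T,\qquad
\hat Q_t\succeq0 .
\]
Here $\hat S_t$ is the information about $\mathbf x(0)$ in the $t$ reports. It
is at most the information in the first report together with $\mathbf x(1)$.
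Thus $0\preceq\hat S_t\preceq S_{i_t}+A^TQ^{-1}A$. Since
$f_{\mathbf i_t}(P^*)$ is bounded, so are the parameters
$b_t=(\hat Q_t,\hat A_t,\hat S_t)$. Pass to a subsequence along which
$b_t\to b_\infty$.

Extend $\varphi$ analytically to a neighborhood of $u$ in $\Sy^M$. For
$b=(\hat Q,\hat A,\hat S)$ near $b_\infty$ and $Z\in\J$ near $0$, define the
analytic function
\[
\psi(b,Z)=\varphi\Bigl(\hat Q+\hat A\bigl((\zeta^{-1}Z)^{-1}+\hat S\bigr)^{-1}
\hat A^T\Bigr)=\sum_jc_j(b)Z^{[j]} .
\]
Here $Z^{[j]}$ is the monomial with multi-index $j$ in linear coordinates on
$\J$. The ring of analytic germs at $b_\infty$ is Noetherian. So for some $m$,
the $c_j$ with $|j|\le m$ generate the ideal of all the $c_j$.

In the ring of germs at $(b_\infty,0)$, consider the ideal generated by the
$c_jZ^{[j']}$ with $|j|\le m$ and $|j'|=m+1$. It contains
$\sum_{|j|>m}c_jZ^{[j]}$ modulo every power of the maximal ideal. By Krull's
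intersection theorem it contains this sum. Thus, on a fixed neighborhood of
$(b_\infty,0)$,
\[
\psi(b,Z)=\sum_{|j|\le m}c_j(b)\bigl(Z^{[j]}+r_j(b,Z)\bigr),
\]
where each $r_j$ is analytic and vanishes to order at least $m+1$ in $Z$.

Since $A$ is invertible, each $f_i$ is a local diffeomorphism of $\Ma$. As
$\varphi$ vanishes on no open set, $\psi(b_t,\cdot)$ is not identically zero
for large $t$. Divide it by $\max_{|j|\le m}|c_j(b_t)|$ and pass to a further
subsequence. The quotients converge uniformly near $0$ to an analytic function
$\psi_\infty$ with a nonzero Taylor coefficient of order at most $m$.
By~\eqref{eq:levy}, every neighborhood of a point of $\supp\mu$ meets
$\Ma\cap f_{\mathbf i_t}^{-1}\Sigma$ for large $t$. So $\psi_\infty$ vanishes
on $\zeta(\supp\mu)$ near $0$. This contradicts Lemma~\ref{lem:germ} and
proves~(i).

For (ii), the image of a compact cube under an analytic map is subanalytic, so
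it has a stratification into analytic submanifolds~\cite{BM}. The image in (ii)
is therefore a countable union of analytic submanifolds of dimension less than
$d$. Each is locally the zero set of finitely many analytic functions. These
cannot all vanish on an open subset of $\Ma$, so (i) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:solid}}

Take for $*$ the pattern of all sensors. For $\tau\in[0,1]^N$ put
$S(\tau)=\sum_n\tau_nS_{\{n\}}$. The information matrices of a split network
are the $S(\tau)$ with $\tau$ in a finite set $\mathcal T$. This set contains
$\{0,1\}^N$, and it is $\theta_0$-dense in $[0,1]^N$ for the maximum norm. By
Theorem~\ref{th:hull}(ii), all splittings have the same manifold $\Ma$. Every
$f_{S(\tau)}$ is a local diffeomorphism of $\Ma$. We may assume $d\ge1$.

\emph{Step 1: continuous gains reach an open set.}
For $\boldsymbol\tau=(\tau^1,\dots,\tau^L)\in[0,1]^{NL}$, let
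$f_{\boldsymbol\tau}=f_{S(\tau^1)}\circ\dots\circ f_{S(\tau^L)}$. Let
$\mathcal Y_L\subset\J$ be the Zariski closure of the image of the rational map
$\boldsymbol\tau\mapsto\zeta(f_{\boldsymbol\tau}(P^*))$. These sets are
irreducible. They increase with $L$, because $f_*(P^*)=P^*$. Their dimensions
are bounded, so they stabilize. By~\eqref{eq:orbit} and
Theorem~\ref{th:hull}(i), $\mathcal Y_L=\J$ for some $L\ge1$.

A rational map with Zariski dense image has full rank at generic points. So
$\boldsymbol\tau\mapsto f_{\boldsymbol\tau}(P^*)$ is a submersion into $\Ma$ at
some $\boldsymbol\tau^\circ\in(0,1)^{NL}$. Put
$P^\circ=f_{\boldsymbol\tau^\circ}(P^*)$. By the implicit function theorem,
there are a compact neighborhood $\mathcal B\subset\Ma$ of $P^\circ$ and a
neighborhood $\mathcal N\subset\Ma$ of $P^*$ with the following property. For
all $P\in\mathcal B$ and $P'\in\mathcal N$, the equation
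$f_{\boldsymbol\tau}(P')=P$ has a solution in $[0,1]^{NL}$.

\emph{Step 2: a covering by finitely many maps.}
Choose $K$ with $f_*^K(P^\circ)\in\mathcal N$, and put
$G_{\boldsymbol\tau}=f_{\boldsymbol\tau}\circ f_*^K$. Every $P\in\mathcal B$
equals $G_{\boldsymbol\tau}(P^\circ)$ for some $\boldsymbol\tau$. The maps
$G_{\boldsymbol\tau}$ are local diffeomorphisms that depend smoothly on a point
of a compact cube. So there is $r>0$ such that each
$G_{\boldsymbol\tau}(\mathcal B)$ contains the $r$-neighborhood of
$G_{\boldsymbol\tau}(P^\circ)$ in $\Ma$.

Choose $\theta_0$ so small that moving $\boldsymbol\tau$ by at most $\theta_0$
moves $G_{\boldsymbol\tau}(P^\circ)$ by less than $r$. None of these choices
depends on the splitting. Rounding $\boldsymbol\tau$ to $\mathcal T^L$ gives
\begin{equation}\label{eq:cover}
\mathcal B\subset\bigcup_{\boldsymbol\tau\in\mathcal T^L}
G_{\boldsymbol\tau}(\mathcal B).
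\end{equation}

\emph{Step 3: $\mathcal B$ lies in the support.}
Let $\mu$ now be the invariant distribution of the split network. Each $f_S$ is
order-preserving, and $((cP)^{-1}+S)^{-1}=c(P^{-1}+cS)^{-1}$ for $c>0$.
Suppose that $(1-\epsilon)P\preceq P'\preceq(1+\epsilon')P$, with
$0\le\epsilon<1$ and $\epsilon'\ge0$. It follows that
\[
-\epsilon\,(f_S(P)-Q)\preceq f_S(P')-f_S(P)\preceq\epsilon'\,(f_S(P)-Q).
\]
So the relative errors $\epsilon,\epsilon'$ never increase. By compactness
there is $\eta\in(0,1)$ with $X-Q\preceq\eta X$ for all $X\in\mathcal B$. The
errors shrink by the factor $\eta$ whenever $f_S(P)\in\mathcal B$.

Fix $\epsilon<1$ and $\epsilon'$ such that
$(1-\epsilon)X\preceq P^*\preceq(1+\epsilon')X$ for all $X\in\mathcal B$. Given
$P_0\in\mathcal B$, use~\eqref{eq:cover} to choose $P_m\in\mathcal B$ and
$\boldsymbol\tau_m\in\mathcal T^L$ with $P_{m-1}=G_{\boldsymbol\tau_m}(P_m)$
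for $m\ge1$. Then
\[
(1-\eta^m\epsilon)P_0\preceq
G_{\boldsymbol\tau_1}\circ\dots\circ G_{\boldsymbol\tau_m}(P^*)
\preceq(1+\eta^m\epsilon')P_0 .
\]
The middle term lies in $\supp\mu$ by~\eqref{eq:orbit}. Letting $m\to\infty$
gives $P_0\in\supp\mu$.

Finally, consider the union of the sets
$f_{\mathbf i}(\operatorname{int}\mathcal B)$ over all words $\mathbf i$. It is
open in $\Ma$ and lies in $\supp\mu$. It contains every iterate of $P^\circ$,
so by Proposition~\ref{prop:ksm} it is dense in $\supp\mu$. \qed

\subsection{Proof of Theorem~\ref{th:which}}

(i) In the original coordinates, $L_{f_i(P)}=\gamma_iL_P$, where
\[
\gamma_i=\begin{pmatrix}A&QA^{-T}\\0&A^{-T}\end{pmatrix}\bigl(I+T^-(S_i)\bigr).
\]
Choose active patterns $i,j$ and a sensor $n\in i\setminus j$. We have
$\gamma_j^{-1}\gamma_i=I+T^-(S_i-S_j)$. Apply Lemma~\ref{lem:stab} to the
Zariski closure of $\{L_P:P\in\supp\mu\}$. The Lie algebra of its stabilizer
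contains
\begin{equation}\label{eq:gens}
\gamma_j^k\,T^-(S_i-S_j)\,\gamma_j^{-k},\qquad0\le k<2M .
\end{equation}
If these matrices generate $\spa(V)$, then $\Ma=\Sy^M_{++}$, because
$\mathrm{Sp}(V)$ is connected and transitive on Lagrangian subspaces.
Generation is certified by a nonzero determinant of iterated brackets, which is
a rational function of the data. So it suffices to give one example.

Take $A=\diag(a_1,\dots,a_M)$ with $1<a_1<\dots<a_M$, and let all noise
covariances be identities. Let $C_n$ have first row $c^T=(1,\dots,1)$, and let
all other sensor rows vanish. Then $S_j=0$ and $S_i=cc^T$. Up to a common
nonzero factor, the matrices~\eqref{eq:gens} are the squares
$v_k^2\in\Sym^2V$, where $v_k=\gamma_j^k(0,c)$.

The matrix $\gamma_j$ is a direct sum of $2\times2$ blocks with the $2M$
distinct eigenvalues $a_m^{\pm1}$. The vector $(0,1)$ is an eigenvector of none
of the blocks. So $v_0,\dots,v_{2M-1}$ span $V$. Also
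$\omega(v_k,v_{k+1})=-\sum_ma_m^{-1}\ne0$. For any $v$, the bracket
$[v_{k+1}^2,vv_k]$ is a nonzero multiple of
\[
\omega(v_{k+1},v_k)\,vv_{k+1}+\omega(v_{k+1},v)\,v_kv_{k+1}.
\]
Take first $v=v_k$, and then a general $v\in\spn\{v_0,\dots,v_k\}$. Induction
on $k$ shows that the generated algebra contains
$\Sym^2\spn\{v_0,\dots,v_k\}$ for every $k<2M$. Hence it equals $\spa(V)$.

(ii) Choose a basis $B_1,\dots,B_r$ of $\mathcal A$ with $\|B_m\|\le1$. Take
$A=2I$, $Q=I$, and $2r$ sensors with unit noise covariance and matrices
$((I\pm B_m)/2)^{1/2}$. Let all patterns be active, and let $*$ be the full
pattern. Then $S_*=rI$, so $P^*$, $W$, $\Gamma$ and $\Phi$ are scalar matrices.
The $D_i$ span $\mathcal A$.

The space $\mathcal A$ is closed under $(Z,Y)\mapsto ZY+YZ$, and hence under
powers and under $(Z,Y)\mapsto ZYZ$. Thus $\J=\J'=\mathcal A$. Both $\zeta(P)$
and $\zeta^{-1}(Z)$ are scalar rational functions of their arguments, so each
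is a polynomial in its argument. Therefore $\Ma=\mathcal A\cap\Sy^M_{++}$. \qed

\section{Conclusions}\label{sec:conc}

For invertible dynamics, positive definite noise and a weakly detectable
i.i.d.\ schedule, the steady-state error covariance lies on a
fractional-linear image of a piece of a Jordan algebra, and satisfies no
further analytic relation. The protocol enters only through the affine span of
its information matrices. The dimension of the algebra counts the parameters
needed to represent the covariance analytically. It is also the Hausdorff
dimension of the support once a fixed power budget is divided finely enough
among nodes of which every subset can transmit.

Our proof gives no explicit value for the threshold $\theta_0$. We have also
not addressed whether the invariant distribution is absolutely continuous with
respect to the volume measure of $\Ma$, which does not follow from its support
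having interior points.

\end{document}
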